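# The Price of a Prescribed Aggregation Order in Red-Blue Pebbling

Claude

*Autonomous unpublished manuscript*

**Abstract.** The partial-computing red-blue pebble game (PRBP) lets a node aggregate its inputs in any order. We determine how much this freedom is worth when values may be re-computed. Consider a strategy that uses $r$ red pebbles and $T$ steps, and saves no intermediate value to slow memory. We show that any prescribed aggregation order can then be followed, again without such saves, with

$$O\big(r\cdot\min\{r,\ \log T/\log\log T\}\big)$$

red pebbles, regardless of the in-degrees. For large $r$ and $T\ge r^4$, this is tight in the worst case. The lower bound holds even if the original strategy never re-computes and the new one may bracket its aggregations arbitrarily. In the same setting, $O(rT^{\varepsilon})$ red pebbles always allow a number of steps polynomial in $T$, for any fixed $\varepsilon>0$, whereas $rT^{o(1)}$ red pebbles do not.

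For strategies with arbitrary I/O, we show that the memory bound displayed above preserves the I/O cost $C$ up to a factor of $6$, provided that we may choose the order at $2C$ nodes. Some such provision is necessary. It follows that I/O lower bounds in the classical game that allow re-computation and hold for every summation order carry over to PRBP with re-computation, with this change in the memory size.

## 1 Introduction

Data movement between the levels of a memory hierarchy often dominates the cost of a computation. The standard model for it is the red-blue pebble game (RBP) of Hong and Kung [8]. A computation is a directed acyclic graph (DAG). Red pebbles stand for values in a fast memory of size $r$, blue pebbles stand for values in slow memory, and the cost of a strategy is the number of transfers between the two.

In RBP, a node is computed in one step from all of its inputs. Papp, Sobczyk and Yzelman [12], building on [15], introduced the partial-computing game PRBP, where the inputs are added to an accumulator one at a time, in whichever order is convenient. They analyze this game without re-computation, and close with two further directions: allowing re-computation, and allowing operations whose inputs must be processed in a given order.

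The second situation is common. Floating-point addition is not associative, so a bitwise faithful execution must sum in the order written in the program. Other operations, such as the composition of maps, are associative but not commutative.

The two directions interact. If the inputs of a node are produced in the wrong order and cannot be re-computed, they have to be stored, and the loss can grow with the in-degree. With re-computation, we can instead keep an earlier state and produce each input again when its turn comes. However, the replayed computation contains aggregations of its own, which may also be in the wrong order. It is not clear in advance that any bound independent of the in-degree is possible.

In this paper, we prove such a bound and show that it is optimal. Call a strategy *spill-free* if it saves only the outputs of the computation; it may read the inputs repeatedly. Let

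$$\lambda(r,T)=\min\{r,\ \log T/\log\log T\}.$$

We first show that a spill-free strategy with $r$ red pebbles and $T$ steps can be converted into one that follows any prescribed order with $O(r\cdot\lambda(r,T))$ red pebbles (Theorem 4.1). In particular, $O(r^2)$ pebbles are always enough.

We then construct DAGs and orders that require $\Omega(r\cdot\lambda(r,T))$ red pebbles, for all large $r$ and all $T\ge r^4$ (Theorem 5.1 and Corollary 5.3). In PRBP, these DAGs need no re-computation and only two I/O steps. The lower bound allows every use of associativity, so the gap is caused by commutativity.

The conversion can be slow, and we show that this is unavoidable. With $R$ red pebbles, where $R$ is at least a fixed polynomial in $r\log T$ and at most $T$, a spill-free conversion needs only $T^{O(\log T/\log R)}$ steps. We give a family of DAGs that matches this exponent up to a constant factor (Theorem 5.2).

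Finally, we consider strategies with arbitrary I/O. Here no amount of memory that depends on $r$ alone can compensate for a fully prescribed order. However, the obstruction is confined to a small set of nodes. For a strategy of cost $C$, it suffices to choose the order at $2C$ nodes, and the cost then stays within $6C$ (Theorem 6.1). This gives a general way to transfer lower bounds from RBP to PRBP with re-computation (Corollary 6.2).

## 2 Related Work

Partial computations were introduced into red-blue pebbling in [15] and [12], and they were recently discussed as a model for attention algorithms [13]. The comparisons between RBP and PRBP in [12] use the same number of red pebbles in both games. We ask instead how many more pebbles close the gap. The lower bound tools of [12] are developed for the one-shot game, and their extension to re-computation is left open there.

Reordering associative and commutative operations to save registers goes back to Sethi and Ullman [14], and it is used in compilers for stencil computations [16]. Its effect on floating-point results motivates work on reproducible summation [4]. We are not aware of earlier tight bounds on its benefit in general DAGs with re-computation.

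The closest earlier results concern a different resource, nondeterminism. Meyer auf der Heide [11] showed that $k$ black and white pebbles can be replaced by $O(k^2)$ black ones. Wilber [17] proved a superconstant separation, and Kalyanasundaram and Schnitger [9] proved a quadratic one. Our quadratic bounds are analogues of these theorems. Our construction also borrows from [9, 17] the idea of nesting widely connected copies of a gadget whose outputs are consumed in an inconvenient order. Their theorems do not directly apply here: a partial value may aggregate an arbitrary subset of the inputs, and our lower bounds must handle a new bracketing at every re-computation.

Recursive checkpointing is a standard source of logarithmic memory overheads [1, 5, 10], and Theorem 4.1(b) is an application of it. The improvement by a $\log\log T$ factor requires a further argument. We also use two classical devices: keeping a small set of nodes permanently pebbled (see e.g. [7, 2]), and tracking paths that are not blocked by pebbles [3].

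## 3 Pebbling With a Prescribed Order

Let $G$ be a DAG without isolated nodes, with maximum in-degree $\Delta_{in}$. A *value* of a non-source node $v$ is a pair $(v,S)$, where $S$ is a non-empty set of in-neighbors of $v$. It represents the aggregate of the inputs in $S$. The value is *final* if $S$ contains all the in-neighbors. A source has only one value, which is final.

Every pebble carries a value, and a pebble is *on* $v$ if it carries a value of $v$. Initially, each source has a blue pebble and there are no other pebbles. The rules are as follows.

1. **Save:** copy the value of a red pebble to a new blue pebble.
2. **Load:** copy the value of a blue pebble to a new red pebble.
3. **Partial compute** along an edge $(u,v)$, allowed if the final value of $u$ is red: either place a new red pebble with value $(v,\{u\})$, or change a red value $(v,S)$ with $u\notin S$ into $(v,S\cup\{u\})$.
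4. **Merge:** replace two red values $(v,S)$ and $(v,S')$ with $S\cap S'=\emptyset$ by one red value $(v,S\cup S')$.
5. **Delete:** remove a red pebble.

A strategy must end with the final value of every sink on a blue pebble. It *uses $r$ red pebbles* if at most $r$ are present at any time. Its *cost* is the number of saves and loads, and its *work* is the number of steps other than deletions. It is *spill-free* if it saves only final values of sinks. Time $t$ refers to the state after step $t$. Logarithms are to base $2$, and upper bounds $T$ on the work are assumed to be at least $16$.

If $S$ is read as the set of marked in-edges, this game contains PRBP, as well as both forms of re-computation sketched in [12, Appendix B.1]. Our simulations accept any strategy of this general game. The efficient strategies in our lower bound constructions are all in the original one-shot PRBP.

An *order* $\pi$ assigns to each node a list of its in-neighbors. We consider two ways of respecting it.

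**Definition 3.1.** A strategy for $(G,\pi)$ is *associative* if, in every value $(v,S)$ that occurs, $S$ is a contiguous part of the list of $v$. It is *sequential* if $S$ is always a prefix of this list.

Sequential strategies use no algebraic property of the operations. They can also be played in the classical game. Let $G^\pi$ be obtained by replacing every node with inputs $u_1,\dots,u_d$, where $d\ge1$, by a path of $d$ nodes. The $i$-th node of the path has an edge from $u_i$, and the last one represents the original node. A sequential strategy for $(G,\pi)$ gives an RBP strategy for $G^\pi$ with the same cost and one more red pebble.

The following example contains the basic conflict that we will later amplify: a table is produced row by row, but summed column by column.

**Proposition 3.2.** For all $R,s\ge1$, there is a pair $(G,\pi)$ with $\Delta_{in}=2Rs$ such that one-shot PRBP achieves cost $2R+1$ with $3$ red pebbles, but every sequential strategy with $R$ red pebbles has cost at least $\Delta_{in}/2$.

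*Proof.* Take sources $x_1,\dots,x_{2R}$, and give each $x_i$ its own out-neighbors $y_{i,1},\dots,y_{i,s}$. All the $y_{i,l}$ are inputs of a single sink, listed in increasing order of $l$. In PRBP, we load each $x_i$ once and aggregate its $s$ out-neighbors into the sink.

In a sequential strategy, the steps that build the final value of the sink divide time into $s$ consecutive intervals, one for each $l$. In the $l$-th interval, for every $i$, either $x_i$ or $y_{i,l}$ is red at the start or is loaded. Each interval thus contains at least $2R-R=R$ loads. ∎

This example becomes harmless if we count only memory: a spill-free sequential strategy with $3$ red pebbles simply reloads the sources. We study this memory question first, and return to I/O cost in Section 6.

## 4 Restoring the order with more fast memory

**Theorem 4.1.** Suppose that $G$ has a spill-free strategy with $r$ red pebbles and work at most $T$. Then for every order $\pi$, there is a spill-free sequential strategy for $(G,\pi)$

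- **(a)** with $O(r\cdot\lambda(r,T))$ red pebbles; and also one
- **(b)** with at most $qrh$ red pebbles and work at most $(T+1)^{h+2}$, for any integer $q\ge2$ and $h=\lceil\log_qT\rceil$.

For $(r\lceil\log T\rceil)^2\le R\le T$, choosing $q=\lfloor\sqrt R\rfloor$ in (b) gives work $T^{O(\log T/\log R)}$ with $R$ red pebbles. For fixed $\varepsilon>0$, choosing $q=\lceil T^\varepsilon\rceil$ gives polynomial work with $O(rT^\varepsilon)$ red pebbles.

### 4.1 Traces

We first unfold the given strategy into a DAG that has a separate node for every re-computation.

**Definition 4.2.** A *trace* is a DAG in which every node $x$ has an integer interval $L(x)$, its *lifetime*, and a *completion time* $c(x)\in L(x)$. The completion times are distinct, and every edge $(y,x)$ satisfies

$$L(y)\cap L(x)\ne\emptyset\qquad\text{and}\qquad c(y)<c(x).$$

A node may also have *external* inputs, which are not part of the trace. Each node has a prescribed order on all of its inputs.

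The *width* $\mathrm{wd}(U)$ of a set of nodes $U$ is the largest number of their lifetimes that share a point. The *size* of a trace is the work needed to compute every node once: one step per input, and one step for a node without inputs.

A spill-free strategy yields a trace as follows. We may assume that it never loads a sink. We create a node $x$ for every step that loads a source or completes a final value, and let $c(x)$ be the time of this step. The node $x$ *owns* the resulting pebble and all the pebbles that were merged into it. Its lifetime lasts from the placement of the first of these pebbles to the last time when its final pebble is present. We add an edge $(y,x)$ when a partial compute step aggregates the pebble of $y$ into a pebble owned by $x$.

The time of such a step lies in both lifetimes, and $c(y)<c(x)$. Each pebble has at most one owner, and a node owns a pebble at every point of its lifetime. Hence we obtain a trace of width at most $r$ and size at most $T$.

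Each node of the trace is a copy of a node $v$ of $G$, with exactly one input for each in-neighbor of $v$. It inherits the order of $v$, so a sequential pebbling of the trace is also a sequential pebbling in $G$. Copies of sources are pebbled by loading.

For a set $U$ of trace nodes, let $\mathrm{peb}(U)$ be the smallest number of red pebbles that suffices to compute any one target $z\in U$ sequentially and without saves. We start with no pebbles on $U$, and all inputs from outside $U$ are available for free. We set $\mathrm{peb}(\emptyset)=0$.

Steps on nodes completed after $z$ can be omitted. We therefore always assume that **the strategy for $z$ works only on nodes $x$ with $c(x)\le c(z)$.**

### 4.2 Decomposing a trace

A *window* is an interval of time. For a window $W$, let $U_W=\{x\in U: L(x)\subseteq W\}$.

**Lemma 4.3.** Let $U$ have width at most $w$.

1. For every $X\subseteq U$, we have $\mathrm{peb}(U)\le|X|+\mathrm{peb}(U\setminus X)$.
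2. If time is partitioned into at most $q$ windows, then $\mathrm{peb}(U)\le(q-1)w+\max_W\mathrm{peb}(U_W)$.
3. If time is partitioned into any number of windows, and every lifetime in $U$ meets at most $d$ of them, then $\mathrm{peb}(U)\le(d+1)w+\max_W\mathrm{peb}(U_W)$.

*Proof.* Let $z$ be the target.

(1) We compute the nodes $x\in X$ with $c(x)\le c(z)$ in order of completion time, and keep their pebbles. To compute $x$, we go through its inputs in the prescribed order. An input outside $U$ is free, and an input in $X$ already has a pebble. For an input in $U\setminus X$, we run the strategy for $U\setminus X$, aggregate the result into $x$, and clear $U\setminus X$. The nodes of $X$ that this call needs were completed before $x$, so they are available. If $z\notin X$, one more call computes $z$.

(2) Apply (1) to the nodes whose lifetimes cross a boundary between windows. There are at most $w$ of these per boundary. The remaining nodes form the sets $U_W$, and there are no edges between different such sets.

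(3) Let $W_1,W_2,\dots$ be the windows, and let $X$ consist of the nodes of $U$ that cross a boundary. We process $X$ as in (1), but now we discard pebbles as we advance. When we work on a node $x$ with $c(x)\in W_j$, we keep only those earlier nodes of $X$ whose lifetimes meet

$$J=W_{j-d+1}\cup\dots\cup W_j,$$

where windows with non-positive indices are empty. The lifetimes of the other earlier nodes end before $J$. Since $j$ never decreases, this rule never asks for a discarded node.

Every kept node crosses one of the at most $d+1$ boundaries of these windows, and so does $x$. Together they take at most $(d+1)w$ pebbles.

Now let $y\in U$ be an input of $x$. The lifetime of $x$ does not begin before $J$. As $L(y)$ meets $L(x)$ and contains $c(y)<c(x)$, it meets $J$. If $y\in X$, then $y$ has been kept. Otherwise $y\in U_W$ for a window $W\subseteq J$, and we call the strategy for $U_W$. Any input from $U\setminus U_W$ needed by this call meets $W$ without being contained in it, and was completed before $x$. Hence it has also been kept.

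If $z\notin X$, we finish with one call for the window containing $c(z)$, which is justified in the same way. ∎

The advantage of (3) is that its cost does not depend on the number of windows. We apply it in two ways.

### 4.3 A quadratic bound

**Lemma 4.4.** If $\mathrm{wd}(U)\le w$, then $\mathrm{peb}(U)\le(3w^2+5w)/2$.

*Proof.* We use induction on $w$; the case $w=0$ is trivial. Form windows from left to right. Let $t$ be the first time not covered yet. If no lifetime in $U$ contains $t$, the next window is $\{t\}$. Otherwise, among the nodes whose lifetimes contain $t$, choose a node $x_W$ whose lifetime ends last. The next window $W$ runs from $t$ to the end of $L(x_W)$.

A lifetime that enters a window from the left contains its first point, so it ends within that window. Thus every lifetime meets at most two windows.

If $U_W$ is non-empty, then $x_W$ is defined and its lifetime covers $W$. Hence $U_W\setminus\{x_W\}$ has width at most $w-1$. Parts (3) and (1) of Lemma 4.3 give

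$$\mathrm{peb}(U)\le 3w+1+\frac{3(w-1)^2+5(w-1)}2=\frac{3w^2+5w}2. \qquad ∎$$

### 4.4 A bound in terms of the work

Repeated halving with Lemma 4.3(2) gives $O(r\log T)$ pebbles. To improve on this, we want to split into $q$ windows while paying only $O(r)$. Long lifetimes can prevent this. However, where there are many of them, they leave less width for the recursion.

**Lemma 4.5.** Let $q\ge2$ and $h\ge 0$ be integers. If $|U|\le q^h$ and $\mathrm{wd}(U)\le r$, then

$$\mathrm{peb}(U)\le 1+5rh+\mathrm{wd}(U)\cdot q\lceil\log q\rceil.$$

*Proof.* We use induction on $h$. A single node needs one pebble, which settles $h=0$.

For $h\ge1$, partition time into at most $q$ windows, each containing at most $q^{h-1}$ completion times of $U$. Then $|U_W|\le q^{h-1}$ for every window $W$. Call $W$ *heavy* if at least $r/q$ lifetimes in $U$ properly contain it, and *light* otherwise. A heavy window satisfies

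$$\mathrm{wd}(U_W)\le\mathrm{wd}(U)-r/q. \tag{1}$$

Let $X$ be the set of nodes of $U$ whose lifetimes properly contain a light window. Then $|X|\le r$. Put $U'=U\setminus X$.

We now use a coarser partition of time, whose parts are the individual light windows and the maximal runs of consecutive heavy windows. Of any two consecutive parts, at least one is a light window. A lifetime that meets four parts contains the middle two, so its node is in $X$. Hence every lifetime in $U'$ meets at most three parts, and Lemma 4.3(1) and (3) give

$$\mathrm{peb}(U)\le r+4r+\max_P\mathrm{peb}(U'_P),$$

where $P$ ranges over the parts.

It remains to show that $\mathrm{peb}(U'_P)\le1+5r(h-1)+\mathrm{wd}(U)\cdot q\lceil\log q\rceil$. For a light window, this follows from the induction hypothesis. For a run of heavy windows, we halve the run repeatedly with Lemma 4.3(2). This reaches a single heavy window at a price of at most $r\lceil\log q\rceil$ pebbles. By (1) and the induction hypothesis,

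$$\mathrm{peb}(U'_P)\le r\lceil\log q\rceil+1+5r(h-1)+\Big(\mathrm{wd}(U)-\frac rq\Big)q\lceil\log q\rceil,$$

which equals the required bound. ∎

We can now collect our bounds for traces.

**Lemma 4.6.** In a trace of width at most $r$ and size at most $T$, any node can be computed sequentially with $O(r\cdot\lambda(r,T))$ red pebbles, not counting external inputs. For $q\ge2$ and $h=\lceil\log_qT\rceil$, it can also be computed with at most $qrh$ red pebbles and work less than $(T+1)^{h+1}$.

*Proof.* The trace has at most $T$ nodes. Lemma 4.4 gives $O(r^2)$ pebbles. Lemma 4.5 with $q=\lceil\sqrt{\log T}\,\rceil$ gives $O(r\log T/\log\log T)$.

For the second claim, apply Lemma 4.3(2) recursively, dividing the completion times evenly among $q$ windows. After $h$ levels, each set has at most one node. This uses at most $1+(q-1)rh\le qrh$ pebbles.

Each invocation performs at most $T$ steps itself and makes at most $T+1$ recursive calls. Its work $F_h$ therefore satisfies $F_0\le T$ and $F_h\le T+(T+1)F_{h-1}$. This gives $F_h\le(T+1)^{h+1}-1$. ∎

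*Proof of Theorem 4.1.* Take the trace of the given strategy. For each of the at most $T$ sinks of $G$, compute one of its copies using Lemma 4.6, save it, and delete all red pebbles. ∎

## 5 Matching lower bounds

We next show that both parts of Theorem 4.1 are optimal, even if we only ask for an associative strategy. The parameter $N$ below shows that a limited number of saves does not help either.

**Theorem 5.1.** For all integers $k\ge2$ and $a,N\ge1$, there is a pair $(G,\pi)$ with at most $N(ka)^3k^{O(k)}$ edges such that:

- one-shot PRBP achieves cost $2$ with $4ka$ red pebbles;
- every associative strategy with fewer than $k^2a$ red pebbles saves values of at least $N$ non-sink nodes.

**Theorem 5.2.** For all integers $R\ge2$ and $k,N\ge1$, there is a pair $(G,\pi)$ with $\Theta(NR^{2k+1})$ edges such that:

- one-shot PRBP achieves cost $2$ with $k+2$ red pebbles;
- every associative strategy with fewer than $R$ red pebbles either saves values of at least $N$ non-sink nodes, or has work at least $R^{k^2}$.

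The one-shot strategies here are spill-free, and their work is the number of edges plus $2$.

**Corollary 5.3.** Let $r$ be sufficiently large and $T\ge r^4$. Consider all pairs $(G,\pi)$ where $G$ has a spill-free strategy with $r$ red pebbles and work at most $T$. The worst-case number of red pebbles needed by a spill-free sequential strategy is

$$\Theta\big(r\cdot\min\{r,\ \log T/\log\log T\}\big).$$

The same holds for associative strategies.

*Proof.* The upper bound is Theorem 4.1(a). For the lower bound, use Theorem 5.1 with $N=1$, $2\le k\le r/4$ and $a=\lfloor r/(4k)\rfloor$. The work is at most $r^3k^{O(k)}$. Since $r^3\le T^{3/4}$, this is at most $T$ for some $k=\Theta(\lambda(r,T))$. The theorem then gives the bound $k^2a\ge kr/8$. ∎

In Theorem 5.2 with $N=1$, the one-shot work is $T=\Theta(R^{2k+1})$, so $R^{k^2}=T^{\Omega(\log T/\log R)}$. This matches Theorem 4.1(b) once $R$ exceeds a suitable polynomial in $k$. Fixing a large $k$ and letting $R$ grow also shows that $rT^{o(1)}$ red pebbles cannot guarantee polynomial work.

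### 5.1 The construction

Both theorems use the same construction, with different parameters.

The backbone of the DAG is a sequence of *layers* of $w$ nodes each. Every node of a layer has an edge to every node of the next layer. We group the layers into blocks and attach further nodes, as follows.

A *block of level $0$* consists of $\ell$ consecutive layers. For $j\ge1$, a *block of level $j$* consists of $g$ consecutive *gadgets*. Each gadget has the following parts, in this order.

- There are $m$ consecutive blocks $D_1,\dots,D_m$ of level $j-1$, called its *sub-blocks*. Each $D_i$ is followed by $s$ new nodes, called its *taps*. The inputs of a tap are all the nodes in the last layer of $D_i$.
- There are $b$ new nodes, called *collectors*. The inputs of a collector are all $ms$ taps of the gadget.
- There is one more layer of the backbone. Each of its nodes also has all $b$ collectors as inputs.

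This description orders all parts of a block from left to right. The DAG $G$ consists of $N$ consecutive blocks of level $k$, a source with edges to the first layer, and a sink with edges from the last layer.

The order $\pi$ lists the inputs of each collector in round-robin fashion: the first taps of $D_1,\dots,D_m$, then their second taps, and so on. The other lists are arbitrary.

We need only one property of this order. Call an order *$\delta$-mixed*, for an integer $\delta\ge1$, if in every contiguous part of a collector's list, the numbers of taps of any two sub-blocks differ by at most $\delta$. The round-robin order is $1$-mixed.

**Lemma 5.4.** One-shot PRBP pebbles $G$ at cost $2$ with $2w+kb$ red pebbles.

*Proof.* We load the source and move from left to right, keeping at most two consecutive layers. After finishing a sub-block, we hold only its last layer on the backbone. We use a spare pebble to compute its taps one by one, and aggregate each tap into all the collectors of its gadget. The collectors are deleted once the last layer of their gadget is complete. At most one gadget per level is in progress at any time. Finally, we compute and save the sink. ∎

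### 5.2 Blocked edges and rounds

Fix an associative strategy. If it saves values of fewer than $N$ non-sink nodes, then some block of level $k$ has none of its values saved. From now on we only consider this block and the blocks inside it. None of their values is ever loaded, and "pebble" will mean a red pebble.

An edge $(u,v)$ is *blocked* if some pebble has a value $(v,S)$ with $u\in S$. A path is *open* if none of its edges is blocked. A node without pebbles has no blocked in-edges, whereas a final value blocks all in-edges of its node. The rules imply the following two facts.

- **(B1)** An edge $(u,v)$ becomes blocked only by a partial compute step along it. The final value of $u$ is red both before and after this step.
- **(B2)** An open path stays open until a partial compute step is made along its first edge.

For (B2), note that a step along a later edge needs a final value on an inner node of the path. That value would already block the preceding edge.

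The next lemma is the only place where we use that the strategy is associative. It says that computing a collector forces many returns to every sub-block.

**Lemma 5.5.** Let the order be $\delta$-mixed, and suppose that a gadget has fewer than $R$ pebbles throughout $[t,t']$. Suppose that one of its collectors has no pebble at time $t$, and has all its in-edges blocked at time $t'$. Then for $\rho=\lfloor s/(3R\delta)\rfloor$, there are times

$$t=\tau_0<\tau_1<\dots<\tau_\rho\le t'$$

such that in each *round* $[\tau_{l-1},\tau_l]$, every node in the last layer of every sub-block has a red final value at some time.

*Proof.* Let $n_i(\tau)$ be the number of blocked edges from the taps of $D_i$ to this collector at time $\tau$. The blocked inputs form a union of fewer than $R$ contiguous parts of the list, which we may take to be disjoint. Hence $|n_i(\tau)-n_1(\tau)|\le R\delta$.

The number $n_1$ goes from $0$ to $s$, and increases by at most one per step. Let $\tau_l$ be the first time from $t$ onwards when it equals $3R\delta l$. Then for every $i$,

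$$n_i(\tau_l)-n_i(\tau_{l-1})\ge3R\delta-2R\delta\ge R.$$

By (B1), at least $R$ distinct taps of $D_i$ have a red final value during the round. One of them has no pebble at time $\tau_{l-1}$, so all of its in-edges become blocked during the round. Applying (B1) to these edges proves the claim. ∎

**Definition 5.6.** A *crossing* of a block $B$ is a time interval $[t_0,t_1]$ such that $B$ has fewer than $w$ pebbles at time $t_0$, and some node in the last layer of $B$ has no pebble at time $t_0$ but has a red final value at time $t_1$.

Our block of level $k$ has a crossing that starts at time $0$, since all of its nodes are ancestors of the sink. Moreover, if a sub-block has fewer than $w$ pebbles at the start of a round, then the round contains a crossing of that sub-block.

### 5.3 The number of red pebbles

For Theorem 5.1, we use the round-robin order, so $\delta=1$, and choose

$$w=ka,\qquad b=2a,\qquad \ell=a,\qquad m=k+1,\qquad g=k^2+1,\qquad s=6kw\delta.$$

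Lemma 5.4 gives a one-shot strategy with $4ka$ red pebbles. A block of level $k$ contains $k^{O(k)}$ gadgets and blocks of level $0$, and each of these contributes $O(k^2w^3)$ edges. The theorem therefore follows from the next lemma with $j=k$.

**Lemma 5.7.** For $0\le j\le k$, every crossing of a block $B$ of level $j$ contains a time when $B$ has at least $jw$ pebbles.

Intuitively, a strategy that returns to a sub-block has two options. It can keep a whole earlier layer, which takes $w$ pebbles. Otherwise, it has to go back through earlier gadgets and re-compute their collectors. Each such retreat ties up $a$ more pebbles, so after $k$ retreats it has again paid $w$.

*Proof.* We use induction on $j$; the case $j=0$ is trivial. Let $j\ge1$, and assume that $B$ has fewer than $jw$ pebbles throughout some crossing.

For a node $z$ in a layer, let $B_{\le z}$ be the part of $B$ up to and including that layer. We construct, for $i=0,1,\dots$, an interval $[t_0,t_1]$ inside the crossing and a node $z$ with the following properties.

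1. At time $t_0$, there are fewer than $w$ pebbles on $B_{\le z}$, and none on $z$. At time $t_1$, the final value of $z$ is red.
2. Throughout $[t_0,t_1]$, there are at least $ia$ pebbles on $B\setminus B_{\le z}$.
3. Among the $g$ gadgets of $B$, the one containing $z$ has index at least $k^2+1-ik$. The node $z$ is in the last layer of this gadget, or in the last layer of its first sub-block.

For $i=0$, the crossing itself has these properties. Given them for some $i\le k-1$, we establish them for $i+1$, and we also show that $i+1<k$. At $i=k-1$, this is a contradiction.

*Choosing an earlier gadget.* By property 3, at least $k$ gadgets precede the gadget of $z$. By property 1, one of the $k$ nearest has fewer than $a$ pebbles at time $t_0$. Call this gadget $\Gamma$.

A *road* is a path that starts at a collector of $\Gamma$, enters the last layer of $\Gamma$, and then follows consecutive layers to $z$. A collector of $\Gamma$ is *exposed* if it has no pebble and is the start of an open road.

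At time $t_0$, every layer in $B_{\le z}$ has a node without pebbles, and $z$ has none. Thus every collector of $\Gamma$ without pebbles is exposed, and there are at least $a+1$ of these. At time $t_1$, no collector is exposed.

Let $t^*<t_1$ be the last time in $[t_0,t_1]$ with at least $a+1$ exposed collectors. By (B1) and (B2), a collector stops being exposed only through a step along an edge incident to it. One step therefore affects at most one collector in this way. Hence some collector $v$ is still exposed at time $t^*+1$, with an open road $P$.

The road $P$ is no longer open at time $t_1$, so by (B1) and (B2), $v$ obtains a final value before then. Let $t^\circ$ be the first time after $t^*$ when all in-edges of $v$ are blocked. Then $t^\circ<t_1$, and $P$ is open throughout

$$I=[t^*+1,\ t^\circ].$$

*Tying up $a$ more pebbles.* Let $A$ consist of the collectors of $\Gamma$ and all the layers visited by $P$. We claim that $A$ has at least $a$ pebbles throughout $I$.

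Suppose that it has fewer at some time in $I$. By property 3, $P$ passes through a whole sub-block, so $A$ contains at least $a$ layers. One of these layers has no pebbles. Let $y$ be the node of $P$ in it. Every layer of $A$ has a node without pebbles, as $a\le w$. So from any collector without pebbles, we can follow such nodes to $y$, and then continue along $P$. This gives at least $a+1$ exposed collectors, contradicting the choice of $t^*$.

Since $A\subseteq B_{\le z}$, these pebbles are different from those in property 2. Throughout $I$, there are thus at least $(i+1)a$ pebbles on the part of $B$ to the right of all sub-blocks of $\Gamma$.

*Finding the next interval.* Apply Lemma 5.5 to $v$ and $I$, with $R=kw$. We obtain two rounds $[\tau_0,\tau_1]$ and $[\tau_1,\tau_2]$.

At time $\tau_0$, one of the $k$ sub-blocks $D_2,\dots,D_{k+1}$ of $\Gamma$ has fewer than $w$ pebbles. Call it $D$. The first round contains a crossing of $D$. By induction, $D$ has at least $(j-1)w$ pebbles at some time $t_0'\in[\tau_0,\tau_1]$. At this time, $B\setminus D$ has fewer than $w$ pebbles. In particular, $(i+1)a<w$, that is, $i+1<k$.

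Choose a node $z'$ in the last layer of $D_1$ that has no pebble at time $t_0'$. It has a red final value at some time $t_1'$ in the second round. We check the three properties for $[t_0',t_1']\subseteq I$ and $z'$.

Property 1 holds because $B_{\le z'}$ is disjoint from $D$. Property 2 holds for $i+1$ because of the pebbles to the right of the sub-blocks of $\Gamma$. Property 3 holds because we moved back by at most $k$ gadgets. ∎

The round-robin order is not special here.

**Proposition 5.8.** For $N=1$, the number of taps can be increased so that $G$ has $n\le(ka)^{O(1)}k^{O(k)}$ nodes, and the two claims of Theorem 5.1 hold with probability at least $1-2/n$ for a uniformly random order.

*Proof.* Lemma 5.7 applies to any $\delta$-mixed order when $s=6kw\delta$. Fix a collector, a contiguous range of positions in its list, and two sub-blocks. By Hoeffding's inequality for sampling without replacement [6], the numbers of their taps in this range differ by more than $\delta$ with probability at most

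$$2\exp\big(-\delta^2/(2ms)\big)=2\exp\big(-\delta/(12mkw)\big).$$

There are at most $n^5$ such choices, so it suffices that $\delta\ge72\,mkw\ln n$. Since $n\le\delta w^{O(1)}k^{O(k)}$ and $k\le w$, this holds for some $\delta=w^{O(1)}$. ∎

### 5.4 The amount of work

*Proof of Theorem 5.2.* We use the round-robin order with

$$w=b=\ell=g=1,\qquad m=R,\qquad s=3R^{k+1}.$$

Lemma 5.4 gives a one-shot strategy with $k+2$ red pebbles. A block of level $k$ contains $\Theta(R^{k-1})$ gadgets, each with $\Theta(R^{k+2})$ edges at its taps. These dominate the number of edges.

Consider an associative strategy with fewer than $R$ red pebbles, and a block of level $k$ with no saved values. We claim that every crossing $[t_0,t_1]$ of a block of level $j$ inside it has at least $R^{kj}$ partial compute steps in $(t_0,t_1]$. For $j=0$, this follows from (B1).

Let $j\ge1$. Since $w=1$, the block has no pebbles at time $t_0$. Its last node obtains a final value, so by (B1), its collector does too. Lemma 5.5 gives $s/(3R)=R^k$ rounds. At the start of each round, one of the $R$ sub-blocks has no pebbles, so the round contains a crossing of that sub-block. The rounds share no steps, and the claim follows by induction. Taking $j=k$ proves the theorem. ∎

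## 6 I/O cost and the relation to RBP

We now drop the assumption that the strategy is spill-free. By Proposition 3.2, a fully prescribed order can increase the cost by a factor that is linear in $\Delta_{in}$, for any fixed memory size. The next theorem shows that the loss is never larger than this once we have $O(r\cdot\lambda(r,T))$ pebbles, and that it is caused by few nodes.

**Theorem 6.1.** Suppose that $G$ has a strategy with $r$ red pebbles, cost $C$ and work at most $T$.

- **(a)** One can choose the input lists of at most $2C$ nodes so that, for every order $\pi$ that agrees with these lists, $(G,\pi)$ has a sequential strategy of cost at most $6C$.
- **(b)** For every order $\pi$, the pair $(G,\pi)$ has a sequential strategy of cost at most $(6+4\Delta_{in})C$.

Both strategies use $O(r\cdot\lambda(r,T))$ red pebbles.

*Proof.* As in [8], split the given strategy into $\kappa=\lceil C/r\rceil$ segments with at most $r$ I/O steps each. A node is *pinned* in a segment if one of its values is loaded or saved in the segment, or is red at a boundary between this segment and another one. Let $X_j$ be the set of nodes pinned in segment $j$, and let $X=\bigcup_jX_j$. Since $r(\kappa-1)<C$,

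$$|X_j|\le3r,\qquad |X|\le2C,\qquad \sum_j|X_j|\le3C.$$

*Choosing the lists.* For a non-source node $x\in X$, consider the first step that completes a final value of $x$ in a segment where $x$ is pinned. If it exists, call it the *principal completion* of $x$.

Follow this value backwards through merges, partial computes, loads and saves. For each in-neighbor $u$, we find exactly one partial compute step along $(u,x)$. We call these steps *principal*, and list the inputs of $x$ in the order of their principal steps. The lists of all other nodes are unrestricted.

We need two observations.

- Every principal step of $x$ lies in a segment where $x$ is pinned. Indeed, its result either contributes to the principal completion within the same segment, or leaves the segment as part of a saved value or of a value that is red at the boundary.
- If the final value of a non-source node $x\in X_j$ is red at a time $t$ in segment $j$, then the principal completion of $x$ has happened by time $t$. Indeed, this value was completed either in segment $j$, or in an earlier segment where it was then saved or remained red at the boundary. In both cases, $x$ was pinned in that segment.

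*The trace of a segment.* Nodes outside $X_j$ have no red pebbles at the start of segment $j$, and none of their values is loaded during it. Their computations in this segment therefore form a trace $H_j$, exactly as in Section 4.1. It has width at most $r$ and size at most $T$. Its external inputs are final values of nodes in $X_j$.

*The new strategy for (a).* For each node of $X$, we maintain a current value, which is kept in slow memory between segments. To simulate segment $j$, we load the current values of those nodes of $X_j$ that already have one. We then perform the principal steps of the segment in their original order. Finally, we save the updated values and delete all red pebbles.

Consider a principal step along $(u,x)$ at time $t$. If $u\in X_j$, then $u$ is a source or, by the second observation, all principal steps of $u$ have been performed. In both cases, its final value is red.

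Otherwise, the original step uses a node $y$ of $H_j$ with $c(y)<t$. We compute $y$ by Lemma 4.6, aggregate it into $x$, and delete the auxiliary pebbles. This call involves only trace nodes completed by time $c(y)$. Their external inputs were red in the original strategy before time $t$, so the second observation shows that they are available to us.

The new strategy is sequential, because the principal steps follow the chosen lists and Lemma 4.6 follows any order. Every sink is saved in the original strategy, so it has a principal completion, and we save its final value too. We use $3r+O(r\cdot\lambda(r,T))$ red pebbles, and the cost is at most $2\sum_j|X_j|\le6C$.

*The new strategy for (b).* At a principal step along $(u,x)$, we now save the final value of $u$ instead of aggregating it. Immediately after the last principal step of $x$, we load its inputs one at a time and aggregate them in the order $\pi$. This adds at most $2\Delta_{in}|X|\le4\Delta_{in}C$ to the cost. ∎

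Let $\texttt{OPT}_{RBP}(H,R)$ be the optimal cost of a DAG $H$ in the classical game with $R$ red pebbles, with re-computation allowed. Part (a) and the translation in Section 3 immediately give the following.

**Corollary 6.2.** There is an absolute constant $\gamma$ such that every strategy for $G$ with $r$ red pebbles and work at most $T$ has cost at least

$$\frac16\cdot\min_\pi\ \texttt{OPT}_{RBP}\big(G^\pi,\ \lceil\gamma\, r\,\lambda(r,T)\rceil\big).$$

Thus a classical lower bound that allows re-computation and holds for all summation orders also applies to partial computations with re-computation. For a DAG with $n$ nodes and strategies of polynomial work, we only have to replace $r$ by $O(r\log n/\log\log n)$. For unrestricted work, we can replace it by $O(r^2)$.

## 7 Conclusion and discussion

With re-computation, the memory needed to follow a prescribed order without spilling is bounded independently of the in-degree. The worst-case overhead is a factor of $\Theta(\min\{r,\log T/\log\log T\})$, for large $r$ and $T\ge r^4$. Keeping the work polynomial is much more expensive, and can require polynomially more memory.

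### 7.1 Alternative model variants

It was observed in [12] that re-computation can be added to PRBP in several ways. Our simulations cover re-computation from scratch, resumption from a saved partial value, and several accumulators for the same node. Our lower bounds need none of these features on the efficient side. The worst-case overhead is therefore the same whichever of these variants the original strategy uses.

The lower bounds depend only on (B1) and on partial values being contiguous in the input lists. In particular, they remain valid if red values may be duplicated for free, since duplication blocks no new edge.

### 7.2 Future directions

Our lower bounds concern prescribed orders and random orders. They do not show that the extra memory in Corollary 6.2 is necessary, since there the best order may be chosen. For one-shot PRBP strategies, no extra memory is needed to fix the order: we take the order that the strategy already uses. With re-computation, a node may be aggregated in a different order each time. We leave open whether one well-chosen order per node always suffices with $O(r)$ red pebbles.

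It would also be useful to find natural classes of DAGs where the overhead is constant for every order. Bounded in-degree and bounded depth are two simple cases for spill-free strategies. In the first, the inputs can be kept in place of a partial value. In the second, depth-first re-computation needs only a constant number of pebbles.

## References

[1] C. H. Bennett. Time/space trade-offs for reversible computation. *SIAM Journal on Computing*, 1989.

[2] G. Bilardi and L. De Stefani. A universal bound on the space complexity of directed acyclic graph computations. arXiv:2410.20547, 2024.

[3] S. A. Cook. An observation on time-storage trade off. *Journal of Computer and System Sciences*, 1974.

[4] J. Demmel and H. D. Nguyen. Fast reproducible floating-point summation. *ARITH*, 2013.

[5] A. Griewank. Achieving logarithmic growth of temporal and spatial complexity in reverse automatic differentiation. *Optimization Methods and Software*, 1992.

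[6] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 1963.

[7] J. Hopcroft, W. Paul and L. Valiant. On time versus space. *Journal of the ACM*, 1977.

[8] J.-W. Hong and H. T. Kung. I/O complexity: The red-blue pebble game. *STOC*, 1981.

[9] B. Kalyanasundaram and G. Schnitger. On the power of white pebbles. *Combinatorica*, 1991.

[10] R. Kumar, M. Purohit, Z. Svitkina, E. Vee and J. R. Wang. Efficient rematerialization for deep networks. *NeurIPS*, 2019.

[11] F. Meyer auf der Heide. A comparison of two variations of a pebble game on graphs. *Theoretical Computer Science*, 1981.

[12] P. A. Papp, A. Sobczyk and A. N. Yzelman. The impact of partial computations on the red-blue pebble game. *SPAA*, 2025. Full version: arXiv:2506.10854.

[13] P. A. Papp, A. Sobczyk and A. Zouzias. Approaching I/O-optimality for approximate attention. arXiv:2605.23751, 2026.

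[14] R. Sethi and J. D. Ullman. The generation of optimal code for arithmetic expressions. *Journal of the ACM*, 1970.

[15] A. Sobczyk. I/O complexity and pebble games with partial computations. arXiv preprint, 2024.

[16] K. Stock, M. Kong, T. Grosser, L.-N. Pouchet, F. Rastello, J. Ramanujam and P. Sadayappan. A framework for enhancing data reuse via associative reordering. *PLDI*, 2014.

[17] R. Wilber. White pebbles help. *Journal of Computer and System Sciences*, 1988.
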